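# Quadratics Are the Only Obstruction for Oblivious First-Order Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

An oblivious first-order algorithm stores $p$ points and updates them linearly from their gradients, with coefficients fixed in advance. Arjevani and Shamir used quadratic functions to prove lower bounds for such algorithms that hold for every $p$ and in every dimension. We ask whether other convex functions can give stronger bounds of this kind, and show that they cannot. For every $k\ge2$, the minimax error after $k$ iterations over a compact family of convex functions, under a mild growth condition, equals the minimax error over its quadratic members. On smooth convex functions this error is exactly $LR^2/(2(2k+1)^2)$, and on smooth strongly convex functions it is exactly that of the Chebyshev method on quadratics. In dimension $d$, scalar coefficients achieve both values once $k\ge2d$. Non-smooth Lipschitz convex functions can be minimized to any accuracy in two iterations. These results use a large $p$. However, if the family contains no quadratic, then $O(d)$ stored points and a number of subgradients polylogarithmic in $1/\epsilon$ suffice.

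## 1 Introduction

Quadratic functions are the usual source of lower bounds in smooth optimization, although they need not be the hardest instances. Consider the problem
$$\min_{x\in\mathbb R^d}f(x),$$
where $f$ is $L$-smooth and $\mu$-strongly convex, $0\le\mu<L$, with a minimizer $x^*$ of norm at most $R$. When $\mu>0$ we write $\kappa=L/\mu$ and measure the error by $\|x-x^*\|$. When $\mu=0$ we measure it by $f(x)-f^*$. On quadratics, $k$ suitably chosen gradient steps from the origin guarantee the error
$$\frac{R}{T_k\!\left(\frac{\kappa+1}{\kappa-1}\right)}\quad(\mu>0),\qquad\qquad \frac{LR^2}{2(2k+1)^2}\quad(\mu=0),\tag{1}$$
where $T_k$ is the Chebyshev polynomial (see [13]). The first quantity decays at the rate $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\approx1-2/\sqrt\kappa$. For general $f$, the best known guarantees [10, 16, 17] are, as $k\to\infty$,
$$\left(1-1/\sqrt\kappa+o(1)\right)^kR\quad(\mu>0),\qquad\qquad (1+o(1))\frac{LR^2}{k^2}\quad(\mu=0).\tag{2}$$
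Drori [5] and Drori and Taylor [6] proved that (2) is optimal in the oracle model, with one gradient per iteration and a dimension that grows with $k$. In that model, general functions are strictly harder than quadratics.

Arjevani and Shamir [3], building on [2], studied a structural model instead. Their *oblivious $p$-CLI* algorithms store $p$ points. Each iteration replaces them by predetermined linear combinations of the points and their gradients. On a quadratic, the output is a polynomial in the curvature, and this makes (1) a lower bound for every $d$ and every $p$. The argument suggests several questions:

- Is (1) the true value for oblivious algorithms, or do non-quadratic functions raise it, as they do in the oracle model?
- Is there a lower bound valid for every $p$ on non-smooth Lipschitz functions? The non-smooth case with $p>1$ is left to future work in [3].
- Which families of convex functions are hard for oblivious algorithms at all?

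With unrestricted processing, many queries per iteration would make the problem trivial, since one could query a fine grid. An oblivious algorithm cannot compare, normalize or select. Its only nonlinear operation is the gradient of the unknown function. We show that this operation is enough, provided that it is not affine.

Our contributions are as follows.

- In Section 3, we prove that the minimax error of a family after $k\ge2$ iterations is that of its quadratic members. Hence (1) is exact on the full smooth classes, and two iterations suffice for Lipschitz functions.
- In Section 4.1, we show that (1) remains exact with scalar coefficients when $k\ge2d$.
- In Section 4.2, we count individual subgradients. A family without quadratics can be solved with $p=O(d)$ and polylogarithmically many subgradients, whereas quadratics require $\Omega(\sqrt{L/\epsilon})$ iterations.

Earlier improvements on (2) by non-adaptive methods restrict the function class, and use one gradient per iteration. Van Scoy and Lessard [18] obtain the asymptotic rate $1-\sqrt{2/\kappa}$, for large $\kappa$, on $C^2$ functions. Altschuler and Parrilo [1] reach the Chebyshev rate almost surely on separable functions, with random step sizes. The heavy-ball method does not keep its accelerated rate outside quadratics [8, 12]. For Lipschitz functions, averaging many subgradients per iteration gives $O(d^{1/4}/\epsilon)$ iterations [7]. Our bounds are deterministic, hold at a finite horizon, and are uniform over the whole class.

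## 2 Framework

### 2.1 Definitions

We fix the side-information of the algorithm, and consider the family of functions consistent with it.

**Definition 1 (Admissible family).** A nonempty set $\mathcal F$ of convex functions $f:\mathbb R^d\to\mathbb R$, normalized by $f(0)=0$, is *admissible* if it is closed under locally uniform convergence and the following holds for some $R,M>0$. Every $f\in\mathcal F$ has a minimizer of norm at most $R$, and
$$\|g-g'\|\le M(1+\|x-x'\|)\qquad\text{for all }g\in\partial f(x),\ g'\in\partial f(x').\tag{3}$$
We write $\mathcal Q(\mathcal F)$ for the set of *quadratics* in $\mathcal F$, meaning polynomials of degree at most two.

Subgradients at $x$ have norm at most $M(1+R+\|x\|)$. By the Arzelà–Ascoli theorem, $\mathcal F$ is a compact metrizable space, and $\mathcal Q(\mathcal F)$ is a closed subset. Our main examples are the family $\mathcal F_{\mu,L}$ from the introduction and the family $\mathcal F_{\rm Lip}$ of $1$-Lipschitz convex functions with a minimizer of norm at most $R$.

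**Definition 2 (Oblivious $p$-CLI, after [3]).** An oblivious $p$-CLI consists of initial points $x_1^{(0)},\dots,x_p^{(0)}$ and $d\times d$ matrices $A^{(t)}_{ij},B^{(t)}_{ij}$, all independent of $f\in\mathcal F$. It iterates
$$x_i^{(t+1)}=\sum_{j=1}^p\Big(A^{(t)}_{ij}\,g(x_j^{(t)})+B^{(t)}_{ij}\,x_j^{(t)}\Big),\tag{4}$$
where $g(x)\in\partial f(x)$ is an arbitrary selection of subgradients. Its output after $k$ iterations is $x_p^{(k)}$. It has *scalar coefficients* if all the matrices are multiples of the identity.

**Definition 3 (Minimax error).** A *loss* is a continuous function $\Lambda:\mathcal F\times\mathbb R^d\to[0,\infty)$ that is convex in $x$ and has $\min_x\Lambda(f,x)=0$ for every $f$. The minimax error is
$$\mathcal E_k(\mathcal F)=\inf\ \sup\ \Lambda(f,x_p^{(k)}).$$
The infimum is over all $p$ and all oblivious $p$-CLIs, and the supremum is over $f\in\mathcal F$ and all selections $g$. We set $\mathcal E_k(\emptyset)=0$.

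The default loss is $f(x)-f^*$. On $\mathcal F_{\mu,L}$ with $\mu>0$ we use $\|x-x^*\|$.

### 2.2 Scope of Work

The quantity $\mathcal E_k$ is the best possible lower bound that holds regardless of $p$. As in [3], an iteration may use the gradients at all $p$ points, so our results do not conflict with [5, 6]. We treat the initial points as part of the algorithm, and prove the lower bounds for arbitrary initial points. If only $0,e_1,\dots,e_d$ are supplied, one extra iteration produces any prescribed set.

The number $p$ in Theorems 1 and 2 and the constant $C$ in Theorem 3 come from compactness arguments, and we do not estimate them. Arithmetic is exact, and coefficients may be large. The results determine the power of the model and are not proposed as practical methods.

## 3 The Exact Iteration Complexity of Oblivious $p$-CLIs

Our main result reduces every admissible family to its quadratic members.

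**Theorem 1.** *For every admissible family $\mathcal F$, every loss and every $k\ge2$,*
$$\mathcal E_k(\mathcal F)=\mathcal E_k(\mathcal Q(\mathcal F)).$$

Thus every lower bound that is independent of $p$ can be proved on quadratics, with no loss in the constant. For the standard families we obtain exact values.

**Corollary 1.** *For every $d\ge1$ and $k\ge2$, the minimax error $\mathcal E_k(\mathcal F_{\mu,L})$ equals the quantity in (1).*

**Corollary 2.** *For every $d\ge1$ and $\epsilon>0$, some oblivious $p$-CLI finds an $\epsilon$-optimal point of every $f\in\mathcal F_{\rm Lip}$ in two iterations.*

Corollary 2 holds because the only quadratic in $\mathcal F_{\rm Lip}$ is zero. It rules out a non-smooth analogue of the lower bounds of [3]. We add three remarks.

- For $\mu=0$, Corollary 1 improves on (2) by an asymptotic factor of $8$. For large $\kappa$, it asymptotically halves the number of iterations.
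- Any rate $q\in\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1},1\big)$ is achieved at all horizons with a fixed $p$. Choose $k$ and an algorithm with error at most $q^kR$. After $m$ runs, with current output $z$, run it again on $y\mapsto\theta^{-2}(f(z+\theta y)-f(z))$, where $\theta=q^{mk}$. This function lies in $\mathcal F_{\mu,L}$, and the substitution preserves the form (4).
- The condition $k\ge2$ is necessary. After one iteration the output is affine in $g$. Take $d=R=1$. If the output is near $1$ for $|x-1|$ and near $-1$ for $|x+1|$, then it is near $1/3$ for $\frac23|x-1|+\frac13|x+1|$, whose minimizer is $1$.

The proofs of Theorem 1 and Corollary 1 are in Appendices A.1 and A.2. The idea is as follows. The first iteration takes linear measurements $\ell_1(f),\dots,\ell_m(f)$, which identify $f$ approximately. The second evaluates smoothed gradients at points translated by linear combinations of these measurements. In the Fourier domain, translation by $v$ is multiplication by $e^{i\langle\xi,v\rangle}$. At nonzero frequencies, superpositions of these exponentials produce any smooth function of $\ell_1,\dots,\ell_m$. The gradient has some nonzero frequency precisely when $f$ is not quadratic. Two iterations can therefore approximate every continuous map $\mathcal F\to\mathbb R^d$ that vanishes on the quadratics. We run a method that is good on quadratics and add such a map to correct its output elsewhere.

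This argument is related to the theorem of Leshno, Lin, Pinkus and Schocken [11], by which a neural network is a universal approximator exactly when its activation is not a polynomial. Test functions whose Fourier transform avoids the origin play the same role in ridgelet proofs of that theorem, such as that of Sonoda and Murata [15]. There the activation is known, and the weights are chosen for it. Here the activation is the unknown input, and one set of weights must serve a whole family that may include affine activations.

## 4 Restricted Coefficients and Restricted Memory

### 4.1 Scalar Coefficients Achieve the Same Rates

Theorem 1 fails for scalar coefficients when $d\ge2$. Fix a non-quadratic $L$-smooth convex $h:\mathbb R\to\mathbb R$ with minimum $h(0)=0$, and consider the family
$$h(x_1)+\tfrac\eta2x_2^2\mp\eta x_2,\qquad\eta\in[0,L].\tag{5}$$
It contains no quadratic. Yet with scalar coefficients the second coordinate evolves as it would on a quadratic, so the error is at least $L/(2(2k+1)^2)$ by Appendix A.2. On the full smooth classes, however, this restriction costs nothing once $k\ge2d$.

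**Theorem 2.** *Let $k\ge2d$. The minimax error over $\mathcal F_{\mu,L}$ of oblivious $p$-CLIs with scalar coefficients equals the quantity in (1).*

Scalar coefficients cannot pass information between orthogonal subspaces across which $f$ is a sum. The proof, in Appendix A.3, shows that quadratic summands as in (5) are the only resulting difficulty. If $f$ cannot be split further on a subspace, its averaged Hessians act irreducibly there, and their products can replace the missing matrix coefficients. An induction on the dimension of the subspace makes the approximation uniform.

### 4.2 No Quadratics, No Polynomial Lower Bound

The difference between quadratics and other functions persists when memory is small and every subgradient is counted.

**Theorem 3.** *There are absolute constants $c,c'$ with the following property. Let $\mathcal F$ be admissible and contain no quadratic. There is $C=C(\mathcal F)$ such that, for every $\epsilon\in(0,1/2)$, some oblivious $p$-CLI with $p\le c'd$ returns an $\epsilon$-optimal point of every $f\in\mathcal F$ within*
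$$C\ln^c(1/\epsilon)$$
*iterations, using at most one subgradient per iteration.*

For example, fix $\gamma>0$. The theorem applies to the functions in $\mathcal F_{0,L}$ that satisfy
$$\|\nabla f(e_1)+\nabla f(-e_1)-2\nabla f(0)\|\ge\gamma.$$
This side-information gives no strong convexity, but it reduces the complexity from order $\epsilon^{-1/2}$ to a polylogarithm. The theorem also applies to (5), on which scalar coefficients need $\Omega(\sqrt{L/\epsilon})$ iterations for every $p$. Predetermined matrix coefficients can therefore be superpolynomially faster than scalar ones.

The proof is in Appendix A.4. The construction behind Theorem 1 is used only at a fixed accuracy, to build a few imprecise nonlinear gates. Feedback turns them into precise arithmetic, as in analog-to-digital conversion with imperfect quantizers [4]. We then run a version of the ellipsoid method [14] that has no branches.

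## 5 Summary

When the number of stored points is unrestricted, the minimax error of oblivious algorithms is determined by the quadratics in the family. The lower bounds of [3] for known $\mu$ and $L$ are therefore exact, and they have no counterpart for Lipschitz functions. It remains open how large $p$ must be to come within a given factor of (1). We also do not know whether (1) can be approached on all of $\mathcal F_{\mu,L}$, in fixed dimension, with one gradient per iteration.

## References

[1] J. Altschuler and P. Parrilo. Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv preprint, 2024.

[2] Y. Arjevani, S. Shalev-Shwartz and O. Shamir. On lower and upper bounds for smooth and strongly convex optimization problems. arXiv:1503.06833.

[3] Y. Arjevani and O. Shamir. On the iteration complexity of oblivious first-order optimization algorithms. arXiv:1605.03529.

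[4] I. Daubechies, R. DeVore, C. S. Güntürk and V. Vaishampayan. A/D conversion with imperfect quantizers. *IEEE Trans. Inform. Theory*, 2006.

[5] Y. Drori. The exact information-based complexity of smooth convex minimization. *J. Complexity*, 2017.

[6] Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. *J. Complexity*, 2022.

[7] J. Duchi, P. Bartlett and M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.*, 2012.

[8] B. Goujaud, A. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

[9] E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

[10] D. Kim and J. Fessler. Optimized first-order methods for smooth convex minimization. *Math. Program.*, 2016.

[11] M. Leshno, V. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.

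[12] L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.

[13] A. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity*, 1992.

[14] A. Nemirovsky and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] S. Sonoda and N. Murata. Neural network with unbounded activation functions is universal approximator. arXiv:1505.03654.

[16] A. Taylor and Y. Drori. An optimal gradient method for smooth strongly convex minimization. *Math. Program.*, 2023.

[17] B. Van Scoy, R. Freeman and K. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. *IEEE Control Syst. Lett.*, 2018.

[18] B. Van Scoy and L. Lessard. The fastest known first-order method for minimizing twice continuously differentiable smooth strongly convex functions. arXiv:2506.01168.

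[19] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.

## A Proofs

Let $\mathcal V_k$ be the set of continuous maps $v:\mathcal F\to\mathbb R^d$ that can be approximated arbitrarily well by the output of an oblivious $p$-CLI after $k$ iterations, uniformly over $f$ and over selections $g$. Define $\mathcal W_k$ likewise for scalar coefficients. Since algorithms can run side by side, these are linear spaces. They are uniformly closed, increase with $k$, and contain the constant maps. In addition, $\mathcal V_k$ is invariant under multiplication by constant matrices.

For a real Schwartz function $\rho$ and a complex-valued $b\in C_c^\infty(\mathbb R^d)$, put
$$G_\rho(f,x)=\int\nabla f(x+y)\rho(y)\,dy,\qquad H_\rho(f)=\int f(y)\nabla^2\rho(y)\,dy,$$
$$\Gamma_f(b)=\operatorname{Re}\int\nabla f(y)\,\check b(y)\,dy,\qquad\text{where }\ \check b(y)=(2\pi)^{-d}\int b(\xi)e^{i\langle\xi,y\rangle}d\xi.$$
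Here $\nabla f$ exists almost everywhere. Integration by parts and dominated convergence show that these quantities are continuous in $(f,x)$. The matrix $H_\rho(f)$ is symmetric, and it is the Jacobian of $G_\rho(f,\cdot)$ at $0$.

Let $\mathcal B=C_c^\infty(\mathbb R^d\setminus\{0\};\mathbb C)$. Then
$$f\text{ is quadratic}\iff\Gamma_f(b)=0\text{ for all }b\in\mathcal B.\tag{6}$$
Indeed, the right side, applied to $b$ and $ib$, says that the Fourier transform of $\nabla f$ is supported at the origin. This means that $\nabla f$ is a polynomial, and by (3) it is then affine.

### A.1 Proof of Theorem 1

**Claim 1.** *Every continuous $r:\mathcal F\to\mathbb R^d$ that vanishes on $\mathcal Q(\mathcal F)$ belongs to $\mathcal V_2$.*

*Proof.* Call a coordinate of a map in $\mathcal V_1$ a *measurement*. By Lemma 1 in Appendix B, the coordinates of $G_\rho(f,0)$ are measurements, so measurements separate the points of $\mathcal F$. If $\ell$ is a measurement, then $\ell e_i\in\mathcal V_1$ for each $i$, and
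$$\ell(f)=\frac{\sum_i\langle\xi,e_i\rangle\langle\xi,\ell(f)e_i\rangle}{\sum_i\langle\xi,e_i\rangle^2}\qquad(\xi\ne0).$$
Fix $b\in\mathcal B$. The denominator is bounded away from zero on $\operatorname{supp}b$. So on this set, any polynomial $P(\ell_1(f),\dots,\ell_m(f))$ in measurements is a smooth function of inner products of $\xi$ with maps in $\mathcal V_1$. Its value does not depend on $\xi$, so Lemma 2 gives
$$P(\ell_1(f),\dots,\ell_m(f))\,\Gamma_f(b)\in\mathcal V_2 .$$
By the Stone–Weierstrass theorem and invariance under constant matrices, $D(f)\Gamma_f(b)\in\mathcal V_2$ for every continuous matrix-valued map $D$.

Given $\delta>0$, the compact set $\{\|r\|\ge\delta\}$ contains no quadratic. By (6), there are $b_1,\dots,b_n\in\mathcal B$ such that $\tau(f)=\sum_l\|\Gamma_f(b_l)\|^2$ is positive on it. For $\gamma>0$,
$$\frac{\tau}{\tau+\gamma}\,r=\sum_l\frac{r\,\Gamma_f(b_l)^\top}{\tau+\gamma}\,\Gamma_f(b_l)\in\mathcal V_2 .$$
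For small $\gamma$ this map is within $\delta$ of $r$ everywhere. ∎

The inequality $\mathcal E_k(\mathcal F)\ge\mathcal E_k(\mathcal Q(\mathcal F))$ is immediate. For the converse, let $e>\mathcal E_k(\mathcal Q(\mathcal F))$, and take an algorithm whose loss after $k$ iterations is below $e$ on $\mathcal Q(\mathcal F)$. In its recursion, replace $g(x)$ by $G_\rho(f,x)$, with $\rho$ the standard Gaussian density. This changes nothing on quadratics. By Lemma 1, the resulting output is a map $v\in\mathcal V_k$.

The open set $U_0=\{f:\Lambda(f,v(f))<e\}$ contains $\mathcal Q(\mathcal F)$. By compactness, $\mathcal F$ is covered by $U_0$ and finitely many open sets
$$U_i=\{f\notin\mathcal Q(\mathcal F):\Lambda(f,y_i)<e\},\qquad y_i\in\mathbb R^d.$$
Take a subordinate partition of unity $(\phi_i)$ and put $w=\phi_0v+\sum_{i\ge1}\phi_iy_i$. By convexity, $\Lambda(f,w(f))<e$ on $\mathcal F$. Also $w=v$ on $\mathcal Q(\mathcal F)$, so Claim 1 gives $w\in v+\mathcal V_2\subseteq\mathcal V_k$. Since $\Lambda$ is uniformly continuous on compact sets, an algorithm that approximates $w$ closely enough has loss below $e$ on all of $\mathcal F$. ∎

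### A.2 Proof of Corollary 1

We use two classical extremal facts, proved in [3, Lemmas 2 and 3 and their proofs]. Every real polynomial $P$ of degree at most $k$ with $P(0)=1$ satisfies
$$\max_{[\mu,L]}|P(\eta)|\ge\frac1{T_k\big(\frac{\kappa+1}{\kappa-1}\big)}\quad(\mu>0),\qquad\max_{[0,L]}\eta P(\eta)^2\ge\frac L{(2k+1)^2}.\tag{7}$$
Equality holds, respectively, for
$$P(\eta)=\frac{T_k\big(\frac{L+\mu-2\eta}{L-\mu}\big)}{T_k\big(\frac{L+\mu}{L-\mu}\big)},\qquad P(\eta)=\frac{(-1)^kT_{2k+1}(\sqrt{\eta/L})}{(2k+1)\sqrt{\eta/L}}.$$
Both polynomials have $k$ positive roots. Run gradient descent from $0$ with their reciprocals as step sizes. On a quadratic with Hessian $Q$, the output $x$ satisfies $x-x^*=-P(Q)x^*$, so its loss is at most (1). Theorem 1 now gives the upper bound.

For the lower bound, we symmetrize the argument of [3] to allow arbitrary initial points. Consider $f_\pm(x)=\frac\eta2\|x\|^2\mp\eta Rx_1$ with $\eta\in[\mu,L]$, which is minimized at $\pm Re_1$. By induction on (4), the output has the form $a(\eta)\pm R\eta s(\eta)$. Here $a$ and $s$ are vectors of polynomials that do not depend on the sign, and $\deg s\le k-1$. For one of the two signs, the distance to $\pm Re_1$ is therefore at least $R|1-\eta s_1(\eta)|$. Apply (7) to $P(\eta)=1-\eta s_1(\eta)$. ∎

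### A.3 Proof of Theorem 2

We work on $\mathcal F=\mathcal F_{0,L}$, which contains $\mathcal F_{\mu,L}$. For a subspace $E$, let $P_E$ be the orthogonal projection and $f_E=f\circ P_E$. Say that $E$ *splits* $f$ if $f=f_E+f_{E^\perp}$. This holds exactly when the mixed distributional derivatives of $f$ along $E$ and $E^\perp$ vanish, that is, when $E$ is invariant under every $H_\rho(f)$. In that case
$$f_E\in\mathcal F,\qquad\nabla f_E=P_E\nabla f,\qquad H_\rho(f_E)=P_EH_\rho(f)=H_\rho(f)P_E.\tag{8}$$
Integrating first over $E^\perp$ also shows that
$$P_E\Gamma_f(b)=\Gamma_{f_E}(b),\quad\text{and this vector depends on $b$ only through }b|_E.\tag{9}$$

Call a continuous map $r:\mathcal F\to\mathbb R^d$ *additive* if $P_Er(f)=r(f_E)$ whenever $E$ splits $f$. By (8), the maps $\ell_\rho(f)=G_\rho(f,0)$ are additive, as are the iterates of gradient descent from $0$. Multiplication by $H_\rho$ preserves additivity. Let $\mathcal A$ be the space of additive maps that vanish on quadratics.

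**Claim 2.** $\mathcal A\subseteq\mathcal W_{2d}$.

*Proof.* Let $\mathcal G_j$ be the set of $f\in\mathcal F$ such that $f=f_E$ for some $E$ of dimension $j$. These sets are compact and increase from $\mathcal G_0=\{0\}$ to $\mathcal G_d=\mathcal F$. We prove the following for $1\le j\le d$ and $\delta>0$:

> If $r\in\mathcal A$ and $\|r\|\le\delta$ on $\mathcal G_{j-1}$, then some $u\in\mathcal A\cap\mathcal W_{2j}$ satisfies $\|r-u\|\le4\delta$ on $\mathcal G_j$.

Every $r\in\mathcal A$ vanishes on $\mathcal G_0$. Applying this statement to successive remainders approximates $r$ within $4^d\delta$, for arbitrary $\delta$, and proves the claim.

*Step 1: local approximation.* Let $K=\{f\in\mathcal G_j:\|r(f)\|\ge3\delta\}$. Take $f_0\in K$, and write $f_0=(f_0)_{E_0}$ with $\dim E_0=j$. Then $f_0$ is not quadratic. Also, no nonzero proper subspace of $E_0$ splits $f_0$. Otherwise additivity would express $r(f_0)$ as a sum of two values of $r$ on $\mathcal G_{j-1}$, giving $\|r(f_0)\|\le2\delta$.

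Choose finitely many $H_\rho$ whose values at $f_0$ span all the matrices $H_\rho(f_0)$. Let $W$ range over the products of fewer than $j$ of them, including the empty product. For every nonzero $\xi\in E_0$,
$$\operatorname{span}_W\{W(f_0)\xi\}=E_0.\tag{10}$$
This is because the span grows strictly with the allowed length of the products until it is invariant.

By (6), choose $b\in\mathcal B$ with $\Gamma_{f_0}(b)\ne0$. Both this vector and $r(f_0)$ lie in $E_0$. So by (10) there are scalars $a_W$ such that
$$u_0(f)=\sum_Wa_WW(f)\Gamma_f(b)$$
equals $r(f)$ at $f=f_0$. Put
$$S(\xi,f)=\sum_WW(f)\xi\xi^\top W(f)^\top .$$
Let $\sigma_m$ be the $m$-th elementary symmetric function of the eigenvalues of $S$, which is a polynomial in its entries. By (10), $\sigma_j(\xi,f_0)>0$ for nonzero $\xi\in E_0$.

There are a neighborhood $U$ of $f_0$ in $\mathcal G_j$ and $\gamma>0$ such that $\|u_0-r\|\le\delta$ on $U$, and
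$$\sigma_j(\xi,f)\ge\gamma\quad\text{whenever }f=f_E\in U,\ \dim E=j,\ \xi\in E\cap\operatorname{supp}b.\tag{11}$$
If (11) failed for all $U$ and $\gamma$, passing to a limit would give a $j$-dimensional $E'$ with $f_0=(f_0)_{E'}$ and a nonzero $\xi\in E'$ with $\sigma_j(\xi,f_0)=0$. But $E'$ contains all the vectors $W(f_0)\Gamma_{f_0}(b)$, so $E'=E_0$, a contradiction.

*Step 2: multiplication by a cutoff.* Let $c(f)=\varphi(\ell_{\rho_1}(f),\dots,\ell_{\rho_n}(f))$, with $\varphi$ smooth and real, and suppose that $c=0$ on $\mathcal G_j\setminus U$. We show that $cu_0$ agrees on $\mathcal G_j$ with a map in $\mathcal A\cap\mathcal W_{2j}$.

Define
$$z_\rho(\xi,f)=\sum_{m=1}^j(-1)^{m-1}\sigma_{j-m}\,S^{m-1}\,S\ell_\rho(f).$$
The entries of $S$ and $S\ell_\rho$ are polynomials in the inner products $\langle\xi,W^\top e_i\rangle$ and $\langle\xi,W^\top\ell_\rho\rangle$. Hence so are $\sigma_j$ and the entries of $z_\rho$. By Lemma 1, the maps $W^\top e_i$ and $W^\top\ell_\rho$ lie in $\mathcal W_j$. Choose a smooth $\chi$ that is $0$ on $(-\infty,\gamma/2]$ and $1$ on $[\gamma,\infty)$. Then
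$$\Phi(\xi,f)=\chi(\sigma_j)\,\varphi(z_{\rho_1}/\sigma_j,\dots,z_{\rho_n}/\sigma_j),$$
taken to be zero where $\sigma_j\le\gamma/2$, is a smooth function of these inner products. Lemmas 2 and 1 give
$$\tilde u(f):=\sum_Wa_WW(f)\,\Gamma_f\big(b\,\Phi(\cdot,f)\big)\in\mathcal W_{(j+1)+(j-1)}=\mathcal W_{2j}.$$

This map vanishes on quadratics by (6). If $E$ splits $f$ and $\xi\in E$, then by (8) the inner products above are the same for $f$ and $f_E$. Together with (9), this shows that $\tilde u$ is additive.

Now let $f=f_E$ with $\dim E=j$, and let $\xi\in E\cap\operatorname{supp}b$. The range of the symmetric matrix $S$ lies in $E$, and $\ell_\rho(f)\in E$. The Cayley–Hamilton theorem on $E$ gives $z_\rho=\sigma_j\ell_\rho(f)$. Thus $\Phi(\xi,f)=\chi(\sigma_j)c(f)$. This equals $c(f)$, by (11) if $f\in U$ and because $c(f)=0$ otherwise. By (9), $\tilde u=cu_0$ on $\mathcal G_j$.

*Step 3: gluing.* Every continuous function on $\mathcal G_j$ that vanishes outside $U$ is a uniform limit of cutoffs as in Step 2. To see this, approximate it within $\zeta$ by a polynomial in the coordinates of the maps $\ell_\rho$. Then compose with a smooth function that vanishes on $[-\zeta,\zeta]$ and is within $2\zeta$ of the identity.

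Cover $K$ by finitely many neighborhoods $U_i$ from Step 1, with corresponding maps $u_i$. Choose continuous $c_i\ge0$ that vanish outside $U_i$, with $\sum c_i\le1$ on $\mathcal G_j$ and $\sum c_i=1$ on $K$. On $\mathcal G_j$,
$$\Big\|r-\sum c_iu_i\Big\|\le\Big(1-\sum c_i\Big)\|r\|+\sum c_i\|r-u_i\|\le3\delta .$$
Approximating each $c_i$ and applying Step 2 gives the required $u$. ∎

It remains to construct an additive map with small loss. We first isolate the quadratic part of $f$. Take Schwartz functions $\rho_1,\rho_2,\dots$ of integral one whose span is dense in the Schwartz space. Enumerate as $M_1,M_2,\dots$ all products
$$H_{\rho_{i_1}}\cdots H_{\rho_{i_m}}(H_{\rho_i}-H_{\rho_1}),\qquad m\ge0.$$
Put $N(f)=\sum_n\omega_nM_n(f)M_n(f)^\top$, with $\omega_n>0$ small enough for uniform convergence. Then $N$ is continuous and vanishes on quadratics. Whenever $E$ splits $f$, we have $N(f_E)=P_EN(f)=N(f)P_E$.

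The range of $N(f)$ is the sum of the ranges of the $M_n(f)$, so it is invariant under all $H_\rho(f)$. Hence $Z=\ker N(f)$ splits $f$. All the $H_{\rho_i}(f)$ agree on $Z$, so $f_Z$ has a constant Hessian and is quadratic.

Let $v\in\mathcal W_k$ be the output of the gradient method of Appendix A.2, let $e$ be the quantity in (1), and fix $\delta>0$. We define an objective $J$ and a target $e'$ in each case.

- If $\mu=0$, put $J(f,x)=f(x)-f^*$ and $e'=e$.
- If $\mu>0$, let $y(f)$ be the result of enough gradient steps of size $1/L$ from $0$ that $\|y(f)-x^*\|\le\delta$ on $\mathcal F_{\mu,L}$. Put $J(f,x)=\|x-y(f)\|^2$ and $e'=(e+\delta)^2$.

In both cases $J$ is continuous on $\mathcal F\times\mathbb R^d$ and convex in $x$. If $E$ splits $f$, then
$$J(f,x)=J(f_E,P_Ex)+J(f_{E^\perp},P_{E^\perp}x).\tag{12}$$
For $t>0$ consider
$$m_t(f)=\min_z\ \Big\{J\big(f,v(f)+N(f)z\big)+\|z\|^2/t\Big\}.$$
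The minimizer $z_t(f)$ is unique and bounded uniformly in $f$, so $z_t$ and $m_t$ are continuous. By (12), $z_t$ is additive. Thus $Nz_t\in\mathcal A$, and Claim 2 gives $w_t:=v+Nz_t\in\mathcal W_k$.

As $t\to\infty$, the value $m_t(f)$ decreases to $J(f_Z,v(f_Z))$, by (12) with $E=Z$. For $f\in\mathcal F_{\mu,L}$, the restriction of $f$ to $Z$ is a quadratic with spectrum in $[\mu,L]$ and minimizer $P_Zx^*$. So this limit is at most $e'$. The open sets $\{m_t<e'+\delta\}$ increase with $t$ and cover the compact set $\mathcal F_{\mu,L}$. Hence for some $t$,
$$J(f,w_t(f))<e'+\delta\qquad\text{for all }f\in\mathcal F_{\mu,L}.$$
Since $\delta$ is arbitrary, the minimax error with scalar coefficients is at most $e$. Corollary 1 supplies the lower bound. ∎

### A.4 Proof of Theorem 3

Regard the coordinates of the stored points as real memory cells, one of which holds the constant $1$. With matrix coefficients, one iteration can apply any fixed affine map to the cells, or store a subgradient. Lemma 3 supplies maxima, products and inverse square roots to high accuracy. Minima and reciprocals of positive numbers follow from these.

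Put $\delta=\epsilon/2$, $\alpha=1/(4d)$ and $\beta=1+\alpha^2/2$. Let $T=\lceil C_0\ln(1/\epsilon)\rceil$, with $C_0$ sufficiently large. Constants in this proof may depend on $\mathcal F$. Starting from $x_0=z_0=0$ and $X_0=R^2I$, consider the following recursion for $t<T$, driven by input vectors $g_t$:
$$s_t=g_t^\top X_tg_t,\qquad h_t=\frac{g_t}{\sqrt{s_t+\delta^2}},\qquad Y_t=(X_t^{-1}+\alpha h_th_t^\top)^{-1},$$
$$x_{t+1}=x_t-\tfrac\alpha2Y_th_t,\qquad X_{t+1}=\beta Y_t,$$
$$\lambda_t=\min\{1,\max\{0,2-s_t/\delta^2\}\},\qquad z_{t+1}=(1-\lambda_t)z_t+\lambda_tx_t .$$
The matrix $Y_t$ is computed by the Sherman–Morrison formula. Our algorithm executes the recursion approximately, and takes $g_t=g(\tilde x_t)$, where $\tilde x_t$ is its approximation of $x_t$. Symbols without tildes denote the exact recursion driven by these same vectors $g_t$.

*The invariant.* Let $N$ be a sufficiently large constant multiple of $T$. We show by induction on $t$ that all computed values are within $2^{-N}$ of the exact ones, and that
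$$(x_t-x^*)^\top X_t^{-1}(x_t-x^*)\le1.\tag{13}$$
Since $X_t\preceq R^2\beta^tI$, the induction hypothesis and (3) give $\|x_t\|,\|g_t\|=O(\beta^{t/2})$. So all exact values through round $t$ have size $2^{O(T)}$, and all radicands are at least $\delta^2$. Each of the $O(T)$ operations is therefore $2^{O(T)}$-Lipschitz within distance $2^{-N}$ of its exact arguments. Executing each to accuracy $2^{-n}$, for a suitable $n=O(T^2)$, keeps all errors below $2^{-N}$.

The subgradient inequality at $\tilde x_t$ and the local Lipschitz bound on $f$ now give
$$0\le f(x_t)-f^*\le\langle g_t,x_t-x^*\rangle+\alpha\delta/8.\tag{14}$$
Let $u=\langle h_t,x_t-x^*\rangle$. By (13), (14) and $h_t^\top X_th_t\le1$, we have $-\alpha/8\le u\le1$. Thus $u^2-u\le\alpha/4$, and
$$(x_{t+1}-x^*)^\top Y_t^{-1}(x_{t+1}-x^*)\le1+\alpha(u^2-u)+\tfrac{\alpha^2}4h_t^\top Y_th_t\le\beta .$$
This is (13) for $t+1$.

*Progress.* We use a determinant argument, as in [9]. Suppose that $s_t>\delta^2$ for all $t<T$. Then $h_t^\top X_th_t\ge1/2$, so
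$$\det X_T^{-1}\ge R^{-2d}(1+\alpha/2)^T\beta^{-dT}.$$
On the other hand,
$$\|X_T^{-1}\|\le R^{-2}+\alpha\sum_{t<T}\|g_t\|^2/\delta^2=O(\beta^T/\delta^2).$$
Since $\ln(1+\alpha/2)-2d\ln\beta\ge\alpha/8$, these bounds imply $\alpha T/8\le2d\ln(1/\delta)+O(1)$. This is false for large $C_0$. Hence $\lambda_t=1$ for some $t<T$.

Whenever $\lambda_t>0$, (13) and (14) give $f(x_t)-f^*\le\sqrt{s_t}+\alpha\delta/8\le\frac34\epsilon$. So $z_T$ is a convex combination of points with gap at most $\frac34\epsilon$, and its computed approximation is $\epsilon$-optimal.

The recursion uses $O(d^2)$ cells, with an absolute constant, and hence $O(d)$ stored points. It makes $O(T)$ calls to Lemma 3 with $n=O(T^2)$, which gives the stated number of iterations. ∎

## B Technical Lemmas

Lemmas 1 and 2 hold for both $\mathcal V_k$ and $\mathcal W_k$, since their proofs use only scalar combinations.

**Lemma 1.** *If $v\in\mathcal V_k$ and $\rho$ is a real Schwartz function, then the maps $G_\rho(f,v(f))$ and $H_\rho(f)v(f)$ belong to $\mathcal V_{k+1}$.*

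*Proof.* Subgradients grow at most linearly, so for the first map we may assume that $\rho$ has compact support. We claim that
$$h^d\sum_{y\in h\mathbb Z^d}\rho(y)\,g(x+y)=G_\rho(f,x)+O(h),\tag{15}$$
uniformly over $f$, selections $g$, and $x$ in a bounded set.

Put $D_i(z)=(f(z+he_i)-f(z))/h$. By convexity, $D_i(z-he_i)\le g_i(z)\le D_i(z)$. Along each lattice line in direction $e_i$, within a box containing the support, the gaps between these bounds telescope to $O(1)$. There are $O(h^{1-d})$ such lines. So replacing $g_i$ by $D_i$ changes the left side of (15) by $O(h)$. Summation by parts then gives, up to $O(h)$, a Riemann sum for $-\int f(x+y)\partial_i\rho(y)\,dy$. The integrands are uniformly Lipschitz, which proves (15).

Take an algorithm whose output $\tilde v$ approximates $v$. By storing the finitely many relevant lattice points $y$, it can produce all the points $\tilde v+y$ at time $k$. One more iteration forms (15) at $x=\tilde v$. Uniform continuity of $G_\rho$ on compact sets gives the first assertion.

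The second derivatives of $G_\rho(f,\cdot)$ are bounded near $0$, uniformly in $f$. Hence $H_\rho(f)v(f)$ is the uniform limit of $(G_\rho(f,tv(f))-G_\rho(f,0))/t$ as $t\to0$. ∎

**Lemma 2.** *Let $v_1,\dots,v_n\in\mathcal V_k$, let $b\in C_c^\infty(\mathbb R^d;\mathbb C)$, and let $\Phi:\mathbb R^n\to\mathbb R$ be smooth. Then*
$$f\mapsto\Gamma_f\Big(\xi\mapsto b(\xi)\,\Phi\big(\langle\xi,v_1(f)\rangle,\dots,\langle\xi,v_n(f)\rangle\big)\Big)$$
*belongs to $\mathcal V_{k+1}$.*

*Proof.* The relevant arguments of $\Phi$ form a bounded set, so we may assume that $\Phi$ has compact support. Write $\Phi(z)=\int\psi(s)e^{-i\langle s,z\rangle}ds$ with $\psi$ a Schwartz function, and put $v_s=\sum_js_jv_j\in\mathcal V_k$. The inverse Fourier transform of $b(\xi)e^{-i\langle\xi,v_s\rangle}$ is $\check b(y-v_s)$. By Fubini's theorem, the map in question equals
$$\int G_{\rho_s}(f,v_s(f))\,ds,\qquad\rho_s=\operatorname{Re}\big(\psi(s)\check b\big).$$
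By Lemma 1, the integrand lies in $\mathcal V_{k+1}$ for each $s$. In the uniform norm it is continuous in $s$ and is $O((1+\|s\|)|\psi(s)|)$. Its integral therefore lies in the closed space $\mathcal V_{k+1}$. ∎

**Lemma 3.** *Let $\mathcal F$ be admissible and contain no quadratic. For every $n\ge1$ there are oblivious routines that, given cells holding $a$ and $b$, compute within $2^{-n}$:*

- *$\max\{a,b\}$ and $ab$, when $|a|,|b|\le2^n$;*
- *$a^{-1/2}$, when $2^{-n}\le a\le2^n$.*

*They work for every $f\in\mathcal F$ and every selection $g$. They use an absolute constant number of stored points, at most one subgradient per iteration, and at most $C(\mathcal F)\,n^{O(1)}$ iterations, with an absolute exponent.*

*Proof. Step 1: gates of fixed accuracy.* Let $U$ be a compact subset of $\mathbb R$ or $\mathbb R^2$. Lemmas 1 and 2 and Claim 1 hold, with the same proofs, for maps of $(f,u)\in\mathcal F\times U$, when the initial points may be affine in $u$. The coordinates of $u$ are then measurements, so measurements still separate points.

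Since $\mathcal F$ has no quadratics, any continuous function of $u\in U$ can thus be computed to any fixed accuracy by two iterations of (4). The output is a finite sum over intermediate points, each of which is itself a finite sum. Evaluating these sums by two nested loops takes a constant number of stored points and one subgradient per iteration. We call such a routine a *gate*. Only three gates are used below, so their cost depends only on $\mathcal F$.

A gate can also be run on inputs outside $U$. By (3), its output $F$ satisfies $|F(u)-F(u')|\le C(1+\|u-u'\|)$ for all $u,u'$. Let $F$ approximate $u(u-1)/2$ within $1/32$ on $[-2,3]$, and put $I(u)=F(u+1)-F(u)$. Then, for a constant $B$,
$$|I(u)-u|\le1/16\ \text{ on }[-2,2],\qquad|I(u)|\le B\ \text{ on }\mathbb R .$$

*Step 2: clipping large numbers.* Let $[u]$ be the projection of $u$ onto $[-1,1]$. Choose a continuous $\lambda:\mathbb R\to[0,1]$ with $\lambda(c)=0$ for $|c|\le5/8$ and $\lambda(c)=1$ for $|c|\ge7/8$. Take a gate of accuracy $1/16$ on $[-2,2]\times[-B,B]$ for the continuous function
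$$\Psi(c,w)=(1-\lambda(c))[w]+\lambda(c)\operatorname{sign}c .$$
Suppose that $|c-[u]|\le1/8$. If $\lambda(c)<1$, then $|u|<1$, so $[I(2u)]$ is within $1/16$ of $[2u]$. If $\lambda(c)>0$, then $[2u]=\operatorname{sign}c$. So the gate applied to $(c,I(2u))$ returns $[2u]$ within $1/8$.

Given $|y|\le2^n$, start from $u=2^{-n-3}y$ and $c=0$, and double $n+3$ times. This computes $[y]$ within $1/8$ using $O(n)$ gates.

*Step 3: accurate maxima.* Maintain $z$ with $|\max\{a,b\}-z|\le s$, starting from $z=0$ and $s=2^n$. We have
$$\frac{\max\{a,b\}-z}s=\max\left\{\Big[\frac{a-z}s\Big],\Big[\frac{b-z}s\Big]\right\}.$$
Step 2 and a gate of accuracy $1/8$ for the maximum on $[-2,2]^2$ compute the right side within $1/4$. Add $s$ times the result to $z$, and halve $s$. The values of $s$ are fixed in advance, so these updates are oblivious. After $2n$ rounds the error is at most $2^{-n}$. All clipped numbers have size at most $2^{2n+2}$, so $O(n^2)$ gates are used.

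*Step 4: products and roots.* We use Yarotsky's identity [19],
$$x^2=x-\sum_{m\ge1}4^{-m}\tau^{\circ m}(x)\quad(0\le x\le1),\qquad\tau(x)=\min\{2x,2-2x\},$$
whose partial sums are the piecewise linear interpolants of $x^2$ on dyadic grids. The map $\tau$ is $2$-Lipschitz, and $4ab=|a+b|^2-|a-b|^2$. After rescaling, $O(n)$ maxima computed to $O(n)$ bits therefore give $ab$ within $2^{-n}$.

For $a^{-1/2}$, iterate $y\leftarrow y(3-ay^2)/2$ from $y=2^{-n}$. The quantity $y\sqrt a$ increases to $1$. It grows by a factor of at least $11/8$ while it is below $1/2$, and then converges quadratically, so $O(n)$ steps suffice. Each operation amplifies small errors by at most $2^{O(n)}$, so it is enough to compute the products to $O(n^2)$ bits. All these loops reuse a constant number of cells. ∎
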